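\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MST}{\mathrm{MST}}

\begin{document}
\title{\textbf{Route Length under Urge-based Leader Election: Logarithmic Lower Bounds without Memory and a Constant Ratio with Six Registers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scheme of Guo, T\r{u}mov\'a and Dimarogonas, a connected team of $N$ agents satisfies local Linear Temporal Logic (LTL) tasks by repeatedly following the agent with the highest urge. We determine, up to constant factors, how far a better urge function can shorten the team's route when every agent leads once per round and does not see the other pending goals. The original urge can give a route $N$ times longer than the best order. For deterministic memoryless urges, where all agents apply one function to the team's position and their own goal, the best worst-case ratio over metric workspaces is $\Theta(\log N)$. The lower bound also holds in the Euclidean plane for upper semicontinuous functions of the distance to the goal. In contrast, we construct an urge with six registers per agent whose ratio is bounded by an absolute constant in every metric workspace.
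\end{abstract}

\section{Introduction}

A team that must stay connected cannot pursue distant goals simultaneously, so its members have to take turns. Guo, T\r{u}mov\'a and Dimarogonas~\cite{guo} organize these turns by elections. Each agent derives a sequence of services from its own LTL task and computes a value called its \emph{urge}. The agent with the highest urge leads the team to the place of its next service, and a new election follows. No agent has to disclose a goal before it leads. Their urge is the waiting time, which guarantees that all tasks are satisfied but ignores where the goals are. We ask how much travel can be saved within this architecture.

Any answer is a heuristic for the traveling salesman problem (TSP) in which each city ranks itself without seeing the other unvisited cities. Such heuristics are priority algorithms in the sense of~\cite{borodin}, and two families of them are classical. The nearest neighbor rule has ratio $\Theta(\log N)$~\cite{rsl}, also in the plane~\cite{hurkens,hougardy}. A universal tour ranks the goals by a fixed order of the workspace. In a square, a space-filling curve gives $O(\log N)$~\cite{platzman}, and every order has ratio $\Omega(\sqrt{\log N/\log\log N})$~\cite{kravaris}, improving on~\cite{hkl}. For general metrics, a lower bound logarithmic in the size of the space is known~\cite{gkss}. These lower bounds leave open whether a different ranking, recomputed at each position of the team, could do better.

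The closest constant-factor results concern online graph exploration. Kalyanasundaram and Pruhs~\cite{kp} obtained a constant ratio on planar graphs by a depth-first search that postpones a long edge while a shorter one is pending nearby. This was extended to minor-free graphs~\cite{minor}, and Balig\'acs, Coester and Zbysi\'nski~\cite{bcz} recently achieved a constant ratio on all graphs. An explorer, however, sees all edges leaving the visited set and may process them jointly. In our setting it would know the distance from every pending goal to every visited point. An urge is computed from one pending goal only, and we know no reduction that removes this difference. We borrow the idea of postponement from~\cite{kp}. We do not use~\cite{bcz}, and we compare only with its statement, not with its proof.

We prove three results for rounds in which each agent leads once: (1) in the plane, every urge that is an upper semicontinuous function of the distance to the goal has ratio $\Omega(\log N)$; (2) for each $N$ there is a finite metric workspace in which every deterministic memoryless urge common to all agents has ratio $\Omega(\log N)$, so nearest neighbor is optimal in this class up to a constant; and (3) an explicit urge with six registers per agent has ratio at most $2880$ in every metric workspace. To our knowledge, (3) is the first constant ratio for a rule of this kind, even in the plane. The results concern growth in $N$. The constants are not optimized, the workspace in (2) is enormous, and we claim no gain over nearest neighbor at practical team sizes.

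Section~\ref{sec:pre} collects the cited facts and Section~\ref{sec:form} defines the problem. The proofs are in Section~\ref{sec:sol}, followed by an example in Section~\ref{sec:ex} and open questions in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:pre}

In a metric space $(X,d)$, we write $d(x,V)=\min_{v\in V}d(x,v)$ for finite $V$. Paths and trees on a finite set $P\subseteq X$ are subgraphs of the complete graph on $P$ with edge lengths $d$. The total length of a graph $H$ is $|H|$, and $\MST(P)$ is the length of a minimum spanning tree.

An \emph{ordered metric space} is a metric space with a linear order on its points. A \emph{copy} of it is its image under an order-preserving isometry.

\begin{theorem}[Ne\v{s}et\v{r}il~\cite{nesetril}]\label{thm:ramsey}
For all finite ordered metric spaces $A,B$ and every integer $c\ge1$, there is a finite ordered metric space $X$ with the following property. If the copies of $A$ in $X$ are colored with $c$ colors, then $X$ contains a copy of $B$ in which all copies of $A$ have the same color.
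\end{theorem}

By repeated application, the conclusion can be obtained for finitely many spaces $A$ at once, with one color for each $A$.

From~\cite[Lemmas 1 and 2]{guo} we need one fact about their controller for planar single integrators. If the connectivity graph is connected when a leader is elected, then it stays connected and all agents enter the leader's circular goal region in finite time. This does not depend on how the leader was chosen.

\section{Problem Formulation}\label{sec:form}

\subsection{Workspace and Rounds}

The workspace is a metric space $(X,d)$. In~\cite{guo} it is the Euclidean plane, while other metrics describe, for instance, travel around obstacles. An \emph{instance} consists of a start $p_0\in X$ and goals $c_1,\dots,c_N\in X$, not necessarily distinct. The goal $c_i$ is the center of the region chosen for agent $i$'s next service.

A \emph{round} consists of $N$ elections. Initially all agents are \emph{waiting}. In each election, the waiting agent with the highest urge wins, with ties going to the larger index. The team moves to the winner's goal, and the winner stops waiting. If $p_t$ is the goal of the $t$-th winner, the \emph{cost} is
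\[
\sum_{t=1}^N d(p_{t-1},p_t).
\]
This is the length of the commanded route through the centers. Transients of the controller are not counted. We denote by $\OPT$ the least cost over all orders. The \emph{ratio} of a rule is the supremum of cost divided by $\OPT$ over instances with $\OPT>0$.

\subsection{Urge Functions}

\begin{definition}
An \emph{urge rule} assigns to each waiting agent $i$ a value $\Upsilon_i$ in a linearly ordered set. The value is computed deterministically from $c_i$, $p_0$, and the goals and urges of earlier winners. The rule is \emph{memoryless} if $\Upsilon_i=U(x,c_i)$, where $x$ is the last point of the route so far and $U$ is common to all agents. The function $U$ may depend on $X$ and $N$.
\end{definition}

Nearest neighbor is the memoryless rule $U(x,c)=-d(x,c)$. Universal tours are memoryless rules that ignore $x$.

\begin{remark}
When services occur at distinct positive times, the waiting-time urge of~\cite{guo} elects $N,N-1,\dots,1$ in every round, as a constant $U$ does. Its ratio is exactly $N$. No leg is longer than $\OPT$, and every leg equals $\OPT$ if the goals alternate between a point $q\ne p_0$ and $p_0$. At the other extreme, a team that pooled all its goals could attain ratio $2$ by traversing a minimum spanning tree. An urge rule has no access to that tree.
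\end{remark}

\subsection{Problem Statement}

\begin{problem}\label{prob}
Find the order of growth in $N$ of the best ratio that can be guaranteed in all metric workspaces, both for memoryless rules and for general urge rules.
\end{problem}

\section{Problem Solution}\label{sec:sol}

We begin with the lower bounds. A memoryless rule either prefers steps that are much too long, and then it zigzags, or it can be led along one segment logarithmically many times. A dichotomy of this kind is used for universal tours in~\cite{hkl,kravaris}. Here we build the traversals in reverse order, so that each one avoids those that follow it, whatever the rule's preferences are. We then construct and analyze the rule with registers.

\subsection{Sweeps}\label{sec:sweeps}

Call $p_0,\dots,p_n$, with $1\le n\le N$, \emph{greedy} for $U$ if
\[
U(p_i,p_{i+1})\ge U(p_i,p_l)\qquad(0\le i<l\le n).
\]
A greedy sequence is the route of the rule on some instance. Indeed, give $p_t$ to agent $N+1-t$ for $1\le t\le n$, and give $p_n$ to all remaining agents. It therefore suffices to find expensive greedy sequences.

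For a finite set $Z\subset\mathbb R$, define
\[
g_Z(z)=\max\{1,d(z,Z)\},\quad
\Psi(Z)=\sum_{(a,b)}\sqrt{1+b-a},
\]
where the sum is over the gaps between consecutive points of $Z$. A \emph{$Z$-sweep} is a monotone sequence in $[\min Z,\max Z]$ whose step from any point $z$ has length at least $g_Z(z)$.

\begin{lemma}\label{lem:count}
If $Z'$ is the union of $Z$ and at most two $Z$-sweeps in the same direction, then $\Psi(Z')\le12\Psi(Z)$.
\end{lemma}
\begin{proof}
By symmetry, assume that the sweeps increase. Let $a+x<a+x'$ be consecutive points of one sweep inside a gap $(a,b)$. The step does not reach $b$, so the point of $Z$ nearest to $a+x$ is $a$. Hence $x'\ge x+\max\{1,x\}$, which gives $1+x'\ge\frac32(1+x)$.

Each gap of $Z'$ within $(a,b)$ is no longer than the distance from $a$ to its right endpoint. This endpoint is $b$ or a sweep point. Summing two geometric series, these gaps contribute at most
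\[
\Big(1+\frac{2}{1-\sqrt{2/3}}\Big)\sqrt{1+b-a}\le12\sqrt{1+b-a}.
\]
\end{proof}

For both lower bounds, fix an odd integer $k\ge3$ and put
\[
\beta=48^k,\quad G=\beta^2,\quad L=\beta^4,\quad \Delta=kG.
\]
We assume $N\ge2L$. For large $N$, this allows $k=\Omega(\log N)$.

Let $Z_0$ consist of the multiples of $G$ in $[0,L]$ and all integers within distance $2\Delta$ of $0$ or $L$. For $Z\supseteq Z_0$, we have $g_Z\le G$ on $[-2\Delta,L+2\Delta]$, and $g_Z=1$ within $2\Delta$ of $0$ or $L$. Moreover,
\[
\Psi(Z_0)\le8\sqrt2\,\Delta+\beta^2(\beta+1)\le2\beta^3.
\]
Suppose that each $Z_j$ arises from $Z_{j-1}$ as in Lemma~\ref{lem:count}. Since $|Z_j|\le\Psi(Z_j)+1$, we obtain
\begin{equation}\label{eq:count}
\sum_{j=1}^k(|Z_j|+1)\le3\cdot12^k\beta^3=\frac{3L}{4^k}\le\frac L{k^2}.
\end{equation}

\subsection{Distance-based Urges in the Plane}

\begin{theorem}\label{thm:plane}
Let $k\ge3$ be odd, $N\ge2\cdot48^{4k}$, and $f:[0,\infty)\to\mathbb R$ upper semicontinuous. In the Euclidean plane, the rule $U(x,c)=f(\|x-c\|)$ has ratio at least $k/5$.
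\end{theorem}
\begin{proof}
For $g\in[1,G]$, let $u(g)$ be a maximizer of $f$ on $[g,2L]$. A sequence of diameter at most $2L$ is greedy if for every $i<n$ there is $g_i\in[1,G]$ with
\begin{equation}\label{eq:script}
\|p_{i+1}-p_i\|=u(g_i),\qquad \|p_l-p_i\|\ge g_i\quad(l>i).
\end{equation}

Suppose first that $u=u(g)>kg$ for some $g$. Take a regular $k$-gon whose longest diagonals have length $u$. Its side $2u\sin(\pi/(2k))$ lies between $2u/k>g$ and $\pi u/k$. Since $k$ is odd, the longest diagonals form a cycle through all vertices. Following $k-1$ of them satisfies~\eqref{eq:script}, and comparison with the perimeter gives ratio at least $k/\pi$.

Now suppose that $u(g)\le kg$ for all $g\in[1,G]$. For $j=1,\dots,k$, construct a sweep $S_j$ from $0$ towards $L$ if $j$ is odd, and from $L$ towards $0$ otherwise. Its step from $z$ has length $u(g_{Z_{j-1}}(z))$, and it stops on reaching or passing the far end. Put $Z_j=Z_{j-1}\cup S_j$. All steps are at most $\Delta$, so the last step starts where $g_{Z_{j-1}}=1$. The sweep thus overshoots by some $\theta_j$ with $0\le\theta_j<u(1)\le k$.

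Place $S_j$ on the horizontal line at height $y_j$, where $y_1=0$ and
\[
y_j=y_{j-1}+u(1)+\sqrt{u(1)^2-\theta_j^2}.
\]
For $j\ge2$, add a \emph{connector} at distance $u(1)$ directly below the last point of $S_j$. It is at distance $u(1)$ from the first point of $S_{j-1}$, and farther from the other points of $S_{j-1}$. Our sequence runs through $S_k,S_{k-1},\dots,S_1$, with the connectors in between. It lies in $[-k,L+k]\times[0,2k^2]$, so its diameter is at most $2L$.

We verify~\eqref{eq:script}. At the point of $S_j$ with abscissa $z$, take $g=g_{Z_{j-1}}(z)$. The next step has length $u(g)$. The rest of $S_j$ and its connector are at distance at least $u(g)\ge g$. All other later points are at least $1$ lower and have abscissae in $Z_{j-1}$, so they too are at distance at least $g$. At the connector of $S_j$, take $g=1$. The points of $S_{j-1}$ were considered above, and all points after them are at least $1$ lower.

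The cost is at least $kL$. By~\eqref{eq:count}, there are at most $L/k^2$ points. Visiting the goals from left to right gives
\[
\OPT\le2(L+2k)+2k^2\cdot L/k^2\le5L.
\]
\end{proof}

\subsection{Arbitrary Memoryless Urges}

A general $U$ can use the identities of the points. Theorem~\ref{thm:ramsey} removes this freedom, except for the order of the points, which we track by a sign. Call a metric \emph{integral} if its nonzero values lie in $\{1,\dots,L\}$.

\begin{lemma}\label{lem:table}
There is a finite metric space $X$, depending only on $N$ and $L$, with the following property. For every $U$ on $X$, there are integers $u(s,g)\in[g,L]$ and signs $\nu(s,g)\in\{-,+\}$, indexed by $s\in\{-,+\}$ and $g\in\{1,\dots,G\}$, for which the next statement holds.

Let $p_0,\dots,p_n$, with $n\le N$, be distinct points of an integral metric space. Suppose that some signs $s_i$ and integers $g_i\in[1,G]$ satisfy, for all $i<l\le n$,
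\begin{equation}\label{eq:table}
\begin{gathered}
d(p_i,p_{i+1})=u(s_i,g_i),\qquad s_{i+1}=\nu(s_i,g_i),\\
d(p_i,p_l)\ge g_i.
\end{gathered}
\end{equation}
Then the sequence has an isometric image in $X$ that is greedy for $U$.
\end{lemma}
\begin{proof}
Let $B$ contain a copy of every ordered integral metric space with at most $N+2\cdot3^L$ points. A disjoint union with distance $L$ between the parts suffices. Obtain $X$ from Theorem~\ref{thm:ramsey} with $27$ colors, for all three-point subspaces of $B$ at once.

Given $U$, color each triple by recording, for each of its points $x$, how $U(x,\cdot)$ compares the other two. We get a copy $B'$ of $B$ in which, for distinct $x,y,w$, the comparison of $U(x,y)$ with $U(x,w)$ depends only on their distances and relative order.

Let $Y=\{0,1,2\}^L$ with the Hamming distance $h$. Every integral triangle, with sides $a\le b\le c$, occurs in $Y$. To see this, use $a+b-c$ coordinates in which all three words differ, $c-b$ in which only the second differs, and $c-a$ in which only the third differs. Also, the isometries of $Y$ are transitive on ordered pairs at a given distance.

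For each sign $s$, form a test space from the zero word $x$ and two copies $Y_-,Y_+$ of $Y\setminus\{x\}$. Distinct points are at distance $\max\{1,h\}$. Order $Y_-$ before $Y_+$, and put $x$ first if $s=-$ and last if $s=+$. Fix a copy of this space in $B'$. Among its points at distance at least $g$ from $x$, let $y$ maximize $U(x,\cdot)$. Define $u(s,g)=d(x,y)$, and define $\nu(s,g)$ by $y\in Y_{\nu(s,g)}$.

Now order the given sequence by putting $p_i$ before all later points if $s_i=-$, and after them if $s_i=+$. Embed it in $B'$. Fix $l>i+1$, and let $x,y$ be the test points for $(s_i,g_i)$. By the two properties of $Y$, the one of $Y_-,Y_+$ that does not contain $y$ has a point $w$ such that $(x,y,w)$ has the same distances as $(p_i,p_{i+1},p_l)$. The relative orders agree because $s_{i+1}=\nu(s_i,g_i)$. Since $d(x,w)\ge g_i$, we have $U(x,y)\ge U(x,w)$. Therefore $U(p_i,p_{i+1})\ge U(p_i,p_l)$.
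\end{proof}

\begin{theorem}\label{thm:general}
Let $k\ge3$ be odd and $N\ge2\cdot48^{4k}$. There is a finite metric workspace in which every memoryless rule has ratio at least $k/6$.
\end{theorem}
\begin{proof}
Take $X$, $u$ and $\nu$ from Lemma~\ref{lem:table}, and write $u_i=u(s_i,g_i)$. Given integer positions $z_0,\dots,z_n$ and an integer $W\ge1$, define for $i<l$
\begin{equation}\label{eq:metric}
\begin{split}
d(p_i,p_l)=\max\Big\{&\min\{L,|z_i-z_l|\},\\
&\max_{i\le j<l}\min\{u_j,W\}\Big\}.
\end{split}
\end{equation}
Both expressions satisfy the triangle inequality, so this is an integral metric. It has $d(p_i,p_{i+1})=u_i$ whenever
\begin{equation}\label{eq:step}
|z_{i+1}-z_i|=u_i\quad\text{or}\quad|z_{i+1}-z_i|\le u_i\le W.
\end{equation}
If the positions lie in an interval of length $\Lambda$, visiting the goals by increasing position gives $\OPT\le2\Lambda+nW$.

For $W\in\{1,G\}$, let $D_W$ be the directed multigraph on the two signs with an arc $s\to\nu(s,g)$ of weight $u(s,g)$ for each $s$ and each $g\le W$.

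\emph{Case 1: in some $D_W$, an arc of weight above $kW$ lies on a directed cycle.} The cycle has one or two arcs. Repeat it for $n=2L$ steps. Put $z_0=0$ and $z_{i+1}=z_i\pm u_i$, choosing the direction so that $|z_{i+1}|\le L$. Then~\eqref{eq:table} holds, since $d(p_i,p_l)\ge\min\{u_i,W\}\ge g_i$. The cost is at least $LkW$, while $\OPT\le4L+2LW\le6LW$.

\emph{Case 2: there is no such arc.} Let $C$ be a strongly connected component of $D_G$ that no arc leaves. All arcs starting in $C$ lie on cycles, so their weights are at most $\Delta$. In $D_1$, the head of each arc lies on a cycle, because there are only two signs. Hence a step with $g=1$ that follows another step with $g=1$ has weight at most $k$.

For $j=1,\dots,k$ and each $s\in C$, construct a sweep $S_j^s$ with initial sign $s$. It runs from $0$ towards $L$ for odd $j$, and from $L$ towards $0$ for even $j$. At position $z$ with sign $s'$, put $g=g_{Z_{j-1}}(z)$. The sweep advances by $1$ if $g=1$ and $u(s',g)\le k$, and by $u(s',g)$ otherwise. Its sign becomes $\nu(s',g)$.

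The sweep lands exactly on the far end, where we stop it. Indeed, its first position within $2\Delta$ of that end is still more than $\Delta$ away. The next step has $g=1$ and stops short of the end, and all further advances equal $1$. Put $Z_j=Z_{j-1}\cup\bigcup_{s\in C}S_j^s$.

Concatenate one sweep for each $j=k,k-1,\dots,1$. Start each sweep after the first with the sign on which the previous one ended, and identify the two endpoints. Use~\eqref{eq:metric} with $W=k$, so that~\eqref{eq:step} holds. The inequality $d(p_i,p_l)\ge g_i$ is trivial if $g_i=1$. If $g_i>1$ and the step belongs to sweep $j$, the later positions of this sweep are at least $u_i\ge g_i$ away. All other later positions lie in $Z_{j-1}$, so they are at least $g_i$ away. Thus~\eqref{eq:table} holds.

By~\eqref{eq:count}, $n\le L/k^2$. The cost is at least $kL$, while $\OPT\le2L+nk\le3L$.
\end{proof}

\subsection{An Urge with Six Registers}\label{sec:rule}

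\subsubsection{Urge function}
An agent whose goal equals the current point of the route takes the highest possible urge. It is served at no cost, and the other agents ignore that election. We may therefore assume that $p_0,c_1,\dots,c_N$ are distinct.

We first describe the rule through a \emph{stack} $(v_0,\dots,v_h)$ of visited points, initially $(p_0)$. Let $V$ be the set of all visited points, including $p_0$. The \emph{radius} $R_i$ of a waiting agent is the integer power of two with
\[
16\,d(c_i,V)\le R_i<32\,d(c_i,V).
\]
For $r>0$, let $a_i(r)$ be the least $j$ with $d(c_i,v_j)\le r$, or $\infty$ if there is none. The urge is the lexicographically ordered pair
\begin{equation}\label{eq:urge}
\Upsilon_i=\big(a_i(R_i),\,-R_i\big).
\end{equation}
If agent $\ell$ wins with first component $a$, the stack becomes $(v_0,\dots,v_a,c_\ell)$. In words, each agent draws a ball around its goal. The winner is the agent whose ball the stack first enters latest, with smaller balls preferred in a tie.

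The value $a_i(R_i)$ is always finite. This is clear initially. If an election leaves $R_i$ unchanged, then $a_i(R_i)\le a$, so that stack entry survives. If $R_i$ decreases, the new ball contains $c_\ell$.

\subsubsection{Local implementation}
Nobody has to store the stack. Agent $i$ stores $R_i$ and the five values $a_i(r)\in\{0,\dots,N,\infty\}$ for $r=R_i,R_i/2,\dots,R_i/16$. For smaller powers of two, $r<d(c_i,V)$ and so $a_i(r)=\infty$. After an election, the agent learns $a$ and $e=d(c_i,c_\ell)$, and applies
\[
a_i(r)\leftarrow
\begin{cases}
a_i(r)&\text{if }a_i(r)\le a,\\
a+1&\text{if }a_i(r)>a\text{ and }e\le r,\\
\infty&\text{otherwise.}
\end{cases}
\]
Its new radius is the smaller of $R_i$ and the least power of two that is at least $16e$. The radius never grows, so the five values needed next can always be computed.

\subsubsection{Basic properties}
Let $P=\{p_0,\dots,p_N\}$ and $V_t=\{p_0,\dots,p_t\}$. Let $\rho_t$ be the radius of the $t$-th winner at its election.

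\begin{lemma}\label{lem:rule}
The cost of rule~\eqref{eq:urge} is at most $2\sum_t\rho_t$. Moreover, for all $t\ge1$ and $q\in P\setminus V_{t-1}$,
\begin{equation}\label{eq:local}
16\,d(p_t,V_{t-1})\le\rho_t\le d(p_t,q)+32\,d(q,V_{t-1}).
\end{equation}
\end{lemma}
\begin{proof}
View the stack as a path ending at the team's position. Election $t$ removes a final part of this path and appends an edge of length at most $\rho_t$. The leg is no longer than the removed and appended lengths together. The total removed length is at most the total appended length, which proves the cost bound.

The left inequality in~\eqref{eq:local} holds by definition. If the right one failed for the winner $\ell$ and $q=c_i$, then $R_\ell>d(c_\ell,c_i)+R_i$. The ball of $i$ would lie inside the ball of $\ell$. This gives $a_i(R_i)\ge a_\ell(R_\ell)$ and $R_i<R_\ell$, so $\Upsilon_i>\Upsilon_\ell$, a contradiction.
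\end{proof}

\subsection{The Sum of the Radii}

Prim's algorithm always adds the point nearest to the visited set. Condition~\eqref{eq:local} is a local and approximate form of this choice: no point close to $p_t$ is much nearer to the visited set. We show that this is enough to bound the sum of the radii.

The proof runs backwards in time and maintains a tree through the visited points. Its exchange of a long path for a short edge is in the spirit of~\cite{dns}, and its credit at branch vertices resembles the loss of a Steiner tree~\cite{kz}.

\begin{lemma}\label{lem:key}
If distinct points $p_0,\dots,p_N$ of a metric space and numbers $\rho_t$ satisfy~\eqref{eq:local}, then $\sum_t\rho_t\le1440\,\MST(P)$.
\end{lemma}
\begin{proof}
For $x,y\in P$, let $\delta(x,y)$ be the minimum, over paths on $P$ from $x$ to $y$, of the length plus $31$ times the longest edge. Put $\delta(x,x)=0$. Concatenating paths shows that $\delta$ is a metric, and a single edge shows that $\delta\le32d$. If a path from $p_t$ first enters $V_{t-1}$ by the edge $qv$, its value is at least $d(p_t,q)+32d(q,v)$. Hence~\eqref{eq:local} gives
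\begin{equation}\label{eq:far}
\delta(p_t,V_{t-1})\ge\rho_t.
\end{equation}

Let $H$ be a forest on a subset of $P$. For a vertex $z$ of degree at most two, let $\kappa_H(z)$ be $128$ times the total length of its edges. For larger degrees, let $\kappa_H(z)=\infty$. For nonempty $V\subseteq P$, define
\[
\Phi(H,V)=480|H|-\sum_{z\in H}\min\{\delta(z,V),\kappa_H(z)\}.
\]
We call the terms of the sum \emph{credits}. No credit decreases when $V$ shrinks or an edge is added. A tree is \emph{admissible for $V$} if it contains $V$ and all its vertices of degree at most one lie in $V$.

Fix $t$, and write $p=p_t$, $\rho=\rho_t$, $V=V_{t-1}$ and $V'=V_t$. We claim that for every tree $H$ admissible for $V'$ there is a tree $H^*$ admissible for $V$ with
\begin{equation}\label{eq:drop}
\Phi(H^*,V)\le\Phi(H,V')-\rho/3.
\end{equation}
The claim implies the lemma. Start with a minimum spanning tree and $V_N=P$, where $\Phi=480\,\MST(P)$, and apply it for $t=N,\dots,1$. The only tree admissible for $V_0$ is a single vertex, where $\Phi=0$.

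We use one estimate twice. Suppose that we delete the edges of a path of length $\lambda$ whose vertices have degree at most two, except possibly one end $w$. The total credit with respect to $V'$ then falls by at most
\begin{equation}\label{eq:loss}
256\lambda+32\,d(p,w).
\end{equation}
Indeed, the finite values of $\kappa$ fall by at most $256\lambda$ in total, and the entire credit of $w$ is at most $\delta(w,p)\le32d(p,w)$. Isolated vertices have zero credit and may be discarded.

\emph{Pruning.} If $p$ is a leaf of $H$, follow the tree from $p$ to the first vertex $x$ that is in $V$ or has degree at least three. Delete this path except for $x$, and call its length $\lambda_0$. If $p$ is not a leaf, put $x=p$ and $\lambda_0=0$. The resulting tree $H_1$ is admissible for $V$, and $d(p,x)\le\lambda_0$. By~\eqref{eq:loss},
\begin{equation}\label{eq:prune}
\Phi(H_1,V')\le\Phi(H,V')-192\lambda_0.
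\end{equation}
If $\lambda_0\ge\rho/192$, then $H^*=H_1$ satisfies~\eqref{eq:drop}. Assume from now on that $\lambda_0<\rho/192$.

Choose $y\in V$ with $d(p,y)\le\rho/16$. Follow the path in $H_1$ from $x$ towards $y$, up to the first vertex $w$ that is in $V$ or has degree at least three in $H_1$. Possibly $w=x$. Call this part $Q$ and its length $\lambda$.

\emph{Case 1: $\lambda\le\rho/6$.} Let $z$ be the initial vertex of the first edge of $Q$ of length at least $\rho/192$. If there is no such edge, let $z=w$. Going directly from $p$ to $x$ and then along $Q$ gives
\[
\delta(p,z)\le\frac{\rho}{192}+\frac\rho6+\frac{31\rho}{192}=\frac\rho3.
\]
Thus $\delta(z,V')\le\rho/3$, while $\delta(z,V)\ge2\rho/3$ by~\eqref{eq:far}. In particular, $z\notin V$. So $z$ has degree at least three or an edge of length at least $\rho/192$, and in both cases $\kappa_{H_1}(z)\ge2\rho/3$. Replacing $V'$ by $V$ therefore raises the credit of $z$ by at least $\rho/3$. Together with~\eqref{eq:prune}, this proves~\eqref{eq:drop} for $H^*=H_1$.

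\emph{Case 2: $\lambda>\rho/6$.} All vertices of $Q$ other than $w$ have degree two and lie outside $V$. Delete the edges and interior vertices of $Q$. This leaves two components, one containing $x$ and the other containing $w$ and $y$. Join them by the edge $xy$, of length at most $\lambda_0+\rho/16$, to obtain $H^*$. This tree is admissible for $V$, since $x$ has degree two again and $w$ is in $V$ or retains degree at least two.

By~\eqref{eq:loss}, \eqref{eq:prune} and $d(p,w)\le\lambda_0+\lambda$, the difference $\Phi(H,V')-\Phi(H^*,V)$ is at least
\begin{align*}
&192\lambda_0+480\Big(\lambda-\lambda_0-\frac\rho{16}\Big)-256\lambda-32(\lambda_0+\lambda)\\
&\quad=192\lambda-320\lambda_0-30\rho\\
&\quad\ge32\rho-\tfrac53\rho-30\rho=\rho/3.
\end{align*}
This proves the claim.
\end{proof}

An optimal route spans $P$, so $\MST(P)\le\OPT$. Lemmas~\ref{lem:rule} and~\ref{lem:key} now give the following.

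\begin{theorem}\label{thm:upper}
In every metric workspace and for every $N$, the cost of rule~\eqref{eq:urge} is at most $2880\,\MST(P)\le2880\,\OPT$.
\end{theorem}

Combining this with Theorem~\ref{thm:general} and the $O(\log N)$ bound for nearest neighbor~\cite{rsl} solves Problem~\ref{prob}.

\begin{corollary}
The best ratio that can be guaranteed in all metric workspaces is $\Theta(\log N)$ for memoryless rules and $\Theta(1)$ for general urge rules.
\end{corollary}

Finally, we return to the infinite plans of~\cite{guo}. Run their scheme in rounds with urge~\eqref{eq:urge}, letting each leader announce its goal. When no agent is waiting, all agents take their next goals and reset their registers, with the last served goal as the new $p_0$.

\begin{corollary}
Under the assumptions of~\cite{guo}, the modified scheme preserves connectivity and satisfies all local LTL tasks. For every $K$, its commanded route over the first $K$ rounds is at most $5760$ times as long as the shortest route from the same start that serves the same goals round by round.
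\end{corollary}
\begin{proof}
By the fact recalled in Section~\ref{sec:pre}, the team stays connected and each leader provides its service in finite time. Every agent leads once per round, so every plan is executed in full.

Let $L_j$ be the length that the comparison route spends in round $j$, including the leg to its first goal, and put $L_0=0$. Our round $j$ starts at the initial point if $j=1$, and at a goal of round $j-1$ otherwise. Its start and goals therefore have a spanning tree of length at most $L_{j-1}+L_j$. Apply Theorem~\ref{thm:upper} and sum over $j$.
\end{proof}

\section{Example}\label{sec:ex}

The following instance shows the role of the first component in~\eqref{eq:urge}. Let $N=2M$ with $M\ge17$, and let the team start at $0$ on a line. In order of decreasing index, the agents have goals $1,-1,2,-2,\dots,M,-M$. Then $\OPT=3M$, which nearest neighbor attains here. The waiting-time urge follows the listed order and pays $M(2M+1)$. The urge $-R_i$ alone does the same.

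Under~\eqref{eq:urge}, only a goal adjacent to the visited interval can win. Such a goal has radius $16$, and its ball lies inside the larger ball of every farther goal on the same side. While both adjacent goals are within distance $16$ of the start, their urges equal $(0,-16)$ and the indices decide. The route therefore begins with $1,-1,\dots,15,-15,16$, at cost $496$.

From then on, the ball of the next goal on the right excludes $v_0=0$, whereas the ball around $-16$ contains it. The team finishes the right side and then serves $-16,\dots,-M$. The total cost is
\[
496+(M-16)+(M+16)+(M-16)=3M+480.
\]

\section{Conclusions and Future Work}\label{sec:conc}

For rounds in which each agent leads once, the ratio $N$ of the waiting-time urge can be reduced to a constant in every metric workspace, without any agent seeing another's pending goal. Deterministic memoryless urges common to all agents cannot guarantee a ratio below order $\log N$. In the plane, we proved this lower bound only for upper semicontinuous functions of distance. Extending it to all memoryless urges would in particular give a logarithmic lower bound for planar universal tours; see~\cite{kravaris} for that question. We also leave open the best constant in Theorem~\ref{thm:upper}, and the power of memoryless urges that are randomized or differ between agents.

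\end{document}
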